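# Nearly Minimal Controllers for Conditional Cost under a Goal-Reachability Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The Safety-constrained Conditional-Cost Stochastic Shortest Path problem (SCC-SSP) asks for a policy that succeeds with a prescribed probability and whose successful runs are as cheap as possible on average. For integer costs and a budget $B$, Roche, Watanabe, and Chanel showed that a mixture of two deterministic policies, each counting the cost up to $B$, is optimal. We first remove both assumptions. We then determine, up to polylogarithmic factors, how much memory a near-optimal policy needs. For arbitrary positive costs, a randomized controller with $O(\varepsilon^{-1}\ell^2\log^2(\ell/\varepsilon))$ memory modes satisfies the safety constraint exactly and is within a factor $1+\varepsilon$ of the optimal conditional cost. Here $\ell$ is logarithmic in the cost scale and the required precision, and the bound has no further dependence on the model. One controller serves all initial states and all thresholds outside an arbitrarily small margin, and it is computable in time polynomial in the input size and $1/\varepsilon$. Conversely, $\Omega(\ell/\varepsilon)$ modes can be necessary, and mixtures of deterministic controllers can need $\Omega(B)$ modes even for a factor $3/2$.

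## 1 Introduction

A robot that may become stuck on its way to a target is naturally judged by two numbers: how often it arrives, and what the trip costs when it does. The classical Stochastic Shortest Path (SSP) model (Bertsekas and Tsitsiklis 1991) does not separate them, because it assumes that arrival can be made certain. Roche, Watanabe, and Chanel (2026) proposed SCC-SSP, which bounds the first number from below and minimizes the second. They proved that, for integer costs and a finite budget $B$, some mixture of two deterministic cost-dependent policies is optimal. They compute it on a model with about $|S|B$ states.

The cost counter is the expensive part of this solution. The policy table and the running time both grow linearly in $B$, which can be exponential in the length of the input. The counter cannot simply be dropped, since stationary policies are suboptimal. This leaves open how much of it is needed when a small relative loss in cost is acceptable but a loss in safety is not.

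Our answer rests on a counter that advances at random and whose resolution depends on the state. It is fine only where the value function of that state bends, and a convex function with bounded slopes cannot bend in many places. Our contributions are as follows:

- We extend the two-policy theorem to arbitrary positive real costs with no budget, and show that mixtures of deterministic controllers cannot be made small (Section 3).
- We construct a controller with $O(\varepsilon^{-1}\ell^2\log^2(\ell/\varepsilon))$ modes that is exactly feasible and $(1+\varepsilon)$-optimal along the Pareto front. The construction runs in polynomial time. This is our main result (Theorem 1, proved in Section 4).
- We prove that $\Omega(\ell/\varepsilon)$ modes can be necessary for any randomized controller. Hence the exponent of $1/\varepsilon$ is optimal, and a logarithmic dependence on the cost scale is unavoidable (Section 5).

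## 2 Background and Related Work

### Definitions

We consider a finite goal-oriented Markov Decision Process (MDP) $\langle S,A,T,c,\mathcal G\rangle$. Transitions out of non-goal states have real costs $c(s,a,s')\ge c_{\min}>0$. The set $\mathcal D$ of *dead-ends* contains the states from which no policy can reach $\mathcal G$. Runs stop in $\mathcal G\cup\mathcal D$, and $S^\circ$ denotes the remaining states.

Policies may be randomized and history-dependent. A policy is *cost-dependent* if it uses only the current state and the cost accumulated so far. A *mixture* draws one of its components before execution and follows it throughout. Writing $C$ for the total cost of a run, set

$$P^\pi(s)=\mathbb P^\pi_s(\text{reach }\mathcal G),\qquad V^\pi(s)=\mathbb E^\pi_s[C\,\mathbf 1_{\rm succ}],\qquad E_c^\pi(s)=V^\pi(s)/P^\pi(s).$$

The largest and smallest success probabilities are $P^*(s)$ and $P_*(s)$. Both are attained by deterministic stationary policies (Puterman 1994).

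**Definition 1 (Cost scale).** *A number $B$ is a* cost scale *if it bounds every transition cost and has the following property. From any state, any deterministic stationary policy $\pi$ accumulates expected cost at most $B$ until it enters $\mathcal G$ or a state where $P^\pi=0$. We write $\kappa=B/c_{\min}$.*

Every MDP has a cost scale. If $T_{\min}$ is the least positive transition probability, then $c_{\max}|S|T_{\min}^{-|S|}$ is one, and its logarithm is polynomial in the input size. If all runs end within a budget, that budget is a cost scale on the reachable states. We never cut off a run because its cost exceeds $B$.

**Definition 2 (Controller).** *A* controller with $K$ modes *holds a mode $m\in\{1,\dots,K\}$. In state $s$ it draws an action $a$ from a distribution depending on $(s,m)$. On moving to $s'$ it draws its next mode from a distribution depending on $(s,m,a,s')$. Together with an initial mode distribution, it defines a policy. It is* deterministic *if all these distributions are point masses.*

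### Related Work

**Conditional and Partial Expectations.** Chen et al. (2013) optimize the success-weighted cost $V^\pi$, and Baier et al. (2017) maximize $E_c^\pi$. Both use a *saturation point* beyond which an optimal policy is stationary, and obtain exponential-time algorithms. Baier et al. also prove their threshold problem PSPACE-hard. Piribauer and Baier (2019) allow negative weights and approximate the optimum in exponential time. These works impose no lower threshold on the success probability. Our Proposition 2 adapts their saturation argument.

**Cost-Augmented Approaches.** The closest work is that of Roche, Watanabe, and Chanel (2026), from which we take the problem and its Lagrangian form. Schmid et al. (2026) minimize the cost of safe trajectories under a chance constraint over a finite horizon, also by adding the accumulated cost to the state. McMahan (2024) obtains approximation schemes for finite-horizon constrained MDPs by rounding an augmented state. Such rounding errors accumulate with the horizon, whereas our problem has no horizon.

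**Randomized Memory.** Stochastic memory updates are used in multi-objective MDPs and games (Brázdil et al. 2014; Basset, Kwiatkowska, and Wiltsche 2018). Indexing memory by promised payoffs goes back to Abreu, Pearce, and Stacchetti (1990). Randomized counters are due to Morris (1978), and the probabilistic reading of interpolation weights is standard (Kushner and Dupuis 2001). Our acceptance test is inspired by a posteriori step-size control for implicit Euler schemes (Nochetto, Savaré, and Verdi 2000). We know of no earlier bound on controller size for SCC-SSP that is sublinear in $B$.

## 3 SCC-SSP without a Budget

### The Problem and the Main Result

For $s_0\in S^\circ$ and $0<P_{th}\le P^*(s_0)$, the value of SCC-SSP is

$$\lambda^*=\inf\{E_c^\pi(s_0):P^\pi(s_0)\ge P_{th}\}.\tag{1}$$

Note that $\lambda^*\ge c_{\min}$.

**Theorem 1 (Small controllers).** *Let $\varepsilon\in(0,1]$, $\gamma\in(0,1/2]$, and $\ell=\log_2\frac{16\kappa}{\varepsilon\gamma}$. There is a controller with*

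$$K=O\big(\varepsilon^{-1}\ell^2\log^2(\ell/\varepsilon)\big)$$

*modes, with an absolute implied constant, such that for every $s_0\in S^\circ$ and every $P_{th}\in[\gamma,P^*(s_0)-\gamma]$, some initial mode distribution yields a policy $\pi$ with*

$$P^\pi(s_0)\ge P_{th},\qquad E_c^\pi(s_0)\le(1+\varepsilon)\lambda^*.$$

*For rational data, the controller and the initial distribution are computable in time polynomial in the input size and $1/\varepsilon$.*

The margin $\gamma$ enters only through its logarithm, so every rational threshold below $P^*(s_0)$ is handled in polynomial time. At $P_{th}=P^*(s_0)$, problem (1) is the Stochastic Safest and Shortest Path (S3P) problem. There a deterministic stationary policy is optimal (Teichteil-Königsbuch 2012), so one mode suffices.

### Why Deterministic Counters Fall Short

A single random draw at the start cannot replace randomized memory updates.

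**Proposition 1.** *For every integer $n\ge4$, there is an instance with unit costs, $|S^\circ|=1$, and $B=n$ in which every feasible mixture of deterministic $K$-mode controllers with $E_c\le\frac32\lambda^*$ has $K\ge(n-3)/8$.*

*Proof.* Action *try* reaches the goal with probability $1/n$ and otherwise stays. Action *quit* enters a dead-end. Let $P_{th}=1/2$. Trying $n$ times and then quitting is feasible, and it shows that $\lambda^*\le(n+1)/2$.

A deterministic controller either quits after fewer than $K$ tries or never quits. If a mixture gives weight $w$ to those that never quit, then $P\le w+K/n$ and $V\ge wn$. Hence $E_c\ge n-K/P\ge n-2K$, and the claim follows. $\square$

### Structure of the Optimal Policy

A *line* is a function $L(z)=p(L)z-v(L)$. A policy defines the line $zP^\pi(s)-V^\pi(s)=\mathbb E^\pi_s[(z-C)\mathbf 1_{\rm succ}]$. Let $W_s$ be the supremum of these lines over all policies. For a family $F=(F_s)$ of functions, define on $S^\circ$

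$$(HF)_s(z)=\max_a\sum_{s'}T(s,a,s')\,F_{s'}\big(z-c(s,a,s')\big).\tag{2}$$

In every family of functions of $z$ below, the member at a goal is $z$ and the member at a dead-end is $0$. A line lying below a function is *tight* where the two agree.

**Lemma 1 (From lines to thresholds).** *Let $\eta\ge0$, $\gamma>0$, $P_{th}\le P^*(s_0)-\gamma$, and $X\ge(B+\eta)/\gamma$. Suppose that finitely many lines with $v\ge0$ have an upper envelope $F\ge W_{s_0}-\eta$ on $[0,X]$. Then a convex combination $L$ of at most two of them satisfies $p(L)\ge P_{th}$ and $v(L)\le\lambda^*p(L)+\eta$.*

*Proof.* A safest deterministic stationary policy has $V\le B$. Therefore $\lambda^*\le B/\gamma\le X$ and $W_{s_0}(X)\ge XP^*(s_0)-B$. So a line tight for $F$ at $X$ has slope at least $P^*(s_0)-(B+\eta)/X\ge P_{th}$.

Minimize $v-\lambda^*p$ over convex combinations with $p\ge P_{th}$. This linear program is feasible, and by duality its value is

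$$\max_{\mu\ge0}\big[\mu P_{th}-F(\lambda^*+\mu)\big].$$

Feasible policies whose conditional costs tend to $\lambda^*$ give $W_{s_0}(\lambda^*+\mu)\ge\mu P_{th}$. Thus the bracket is at most $\eta$ while $\lambda^*+\mu\le X$. Beyond that point it does not increase, since $F$ has slope at least $P_{th}$. The program has two constraints besides nonnegativity, so a basic optimum uses at most two lines. $\square$

We next describe a policy for runs that have already become very expensive. Put

$$\tilde V^\pi(s)=\mathbb E_s^\pi\sum_t c(s_t,a_t,s_{t+1})P_*(s_{t+1}).$$

Replacing $P_*(s_{t+1})$ by the conditional success probability at time $t+1$ turns this expression into $V^\pi(s)$. Hence $\tilde V^\pi\le V^\pi$.

For $X>0$, minimizing $XP^\pi+\tilde V^\pi$ is an ordinary total-cost problem. Its value is zero where $P_*=0$. Every policy leaves the rest of $S^\circ$ almost surely, so on that set the problem is an SSP. Let $\pi_X$ be a deterministic stationary policy that is optimal from every state. The *base line* $L^0_s$ has $p=P^{\pi_X}(s)$ and $v=\tilde V^{\pi_X}(s)$.

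**Lemma 2 (Base lines).** *For every $s\in S^\circ$:*

*(a) $0\le p(L_s^0)-P_*(s)\le B/X$, $\;0\le v(L_s^0)\le B$, and $0\le V^{\pi_X}(s)-v(L_s^0)\le B^2/X$;*

*(b) $(HL^0)_s(-X)\le L_s^0(-X)$;*

*(c) $W_s(z)\le L_s^0(-X)+(z+X)P_*(s)$ for all $z\le-X$.*

*Proof.* Comparison with a stationary policy attaining $P_*$ gives $Xp(L_s^0)\le XP_*(s)+B$. The difference $V^{\pi_X}-\tilde V^{\pi_X}$ weights each transition cost by $P^{\pi_X}(s_{t+1})-P_*(s_{t+1})$. This weight is at most $B/X$ and vanishes where $P^{\pi_X}=0$, so Definition 1 gives (a).

The Bellman equation of the total-cost problem reads

$$L_s^0(-X)=\max_a\sum_{s'}T(s,a,s')\big[L_{s'}^0(-X)-c(s,a,s')P_*(s')\big].$$

Each bracket is at least $L^0_{s'}(-X-c(s,a,s'))$, which gives (b).

For (c), use $zP^\pi-V^\pi\le(z+X)P_*-(XP^\pi+\tilde V^\pi)$. $\square$

**Proposition 2 (Exact optimum).** *For arbitrary positive real costs and any $0<P_{th}\le P^*(s_0)$, problem (1) has an optimal mixture of at most two deterministic cost-dependent policies. Both are stationary above a finite accumulated cost.*

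*Proof.* The case $P_{th}=P^*(s_0)$ is S3P. Otherwise, put $\gamma=P^*(s_0)-P_{th}$. Choose $X\ge B/\gamma$ so large that $B/X$ is below every nonzero gap $P^\pi(s)-P_*(s)$ of a deterministic stationary policy. Lemma 2(a) then gives $P^{\pi_X}=P_*$, and so $V^{\pi_X}=\tilde V^{\pi_X}$. By (c), $\pi_X$ attains $W_s(z)$ for all $z\le-X$.

For $z\in[0,X]$, it is therefore optimal to switch to $\pi_X$ once the accumulated cost reaches $2X$. Only finitely many sums of transition costs lie below $2X$, so the decisions before the switch form a finite acyclic MDP on state-cost pairs. By backward induction, $W_{s_0}$ on $[0,X]$ is the envelope of the lines of its finitely many deterministic policies. Apply Lemma 1 with $\eta=0$. $\square$

## 4 Policy Optimization

This section proves Theorem 1. We build a piecewise linear approximation of $W$ from left to right, with a separate step size for each state. We then turn its lines into a controller, bound the resulting loss, and count the modes.

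### Cells and Parameters

Set

$$\eta=\frac{\varepsilon\gamma c_{\min}}{16},\qquad J=\lceil2\ell\rceil,\qquad X=2^J\eta.$$

Then $X\ge B^2/\eta\ge(B+\eta)/\gamma$, $J\ge10$, and $1/\varepsilon\le2^J$. For a sufficiently large absolute constant $C_1$, set

$$k_0=\lceil\log_2(C_1J)\rceil,\qquad k_1=\lceil\log_2(C_1J^3/\varepsilon^2)\rceil,\qquad \delta=\frac{\varepsilon}{64Jk_1}.$$

The $2J$ *bands* are the intervals $[2^j\eta,2^{j+1}\eta]$ for $0\le j<J$, together with their mirror images. For $k_0\le k\le k_1$, dividing every band into $2^k$ equal parts gives the *cells of level $k$*. Such a cell $[x,x+h]$ satisfies

$$h\le2^{-k}|x|\le2h.\tag{3}$$

We add two *central cells*, $[-\eta,0]$ and $[0,\eta]$. The *top cells* are the central cells and those of level $k_0$. They tile $[-X,X]$. The *leaves* are the central cells and those of level $k_1$.

### One Step of the Envelope

Each $s\in S^\circ$ stores a list of lines, initially just $L_s^0$. A terminal state stores its single line, $z$ or $0$. Let $F_s$ be the upper envelope of the list and $L_s^-$ its last line. On reaching a cell $I=[x,x+h]$, the algorithm will satisfy three invariants:

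- **(I1)** $F_s=L_s^-$ on $[x,\infty)$.
- **(I2)** $HF\le F$ on $[-X,x]$.
- **(I3)** Every stored line has $0\le p\le1$ and $v\ge0$.

They hold at $x=-X$ by Lemma 2. All objects attached to $I$ refer to the lists as they stand when $I$ is reached.

For $u\in\mathbb R^{S^\circ}$, let $f_s^u$ equal $F_s$ up to $x$ and be affine on $[x,\infty)$, with $f_s^u(x+h)=u_s$. The *step equation* is

$$u_s=\max\big\{F_s(x+h),\ (Hf^u)_s(x+h)\big\}.\tag{4}$$

For a transition to $s'$ of cost $c$, put $\beta=\min(1,c/h)$ and $\hat c=\max(c,h)$, so that $\beta\hat c=c$. Its *exit line* $R$ is a stored line of $s'$ that is tight at $x+h-\hat c$. We choose $R=L_{s'}^-$ when $c\le h$. Then

$$f_{s'}^u(x+h-c)=(1-\beta)f_{s'}^u(x+h)+\beta R(x+h-\hat c).\tag{5}$$

Since $\beta>0$, the right side of (4) is a monotone contraction in $u$. Let $u$ be its fixed point and $f=f^u$. Each $f_s$ is convex. The inequality $Hf\le f$ holds at $x$ by (I2) and at $x+h$ by (4). Since $Hf$ is convex and $f$ is affine on $I$, it holds throughout $I$.

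Let $L_s$ be the line that agrees with $f_s$ on $I$, and write $q_s=p(L_s)$ and $q_s^-=p(L_s^-)$. Call $s$ *active* if $q_s>q_s^-$. All other states, including the terminal ones, have $L_s=L_s^-$.

For active $s$, fix an action $a_s$ attaining the maximum in (4), and let $\mathbb E_s$ average over its transitions. A linear system $y_s=\mathbb E_s[(1-\beta)y_{s'}]+b_s$, with prescribed values at inactive states, has a unique solution. That solution lies above every subsolution and below every supersolution. We call this fact *comparison*.

Define lines $N_s$ and $M_s$ to equal $L_s^-$ at inactive states, and otherwise by

$$N_s(z)=\mathbb E_s\big[(1-\beta)N_{s'}(z)+\beta R(z-\hat c)\big],\tag{6}$$

$$M_s(z)=\mathbb E_s\big[(1-\beta)M_{s'}(z-c)+\beta R(z-c)\big].\tag{7}$$

Both describe playing the actions $a_s$ and exiting with probability $\beta$ after each transition. The line $N_s$ charges a rounded cost at the exit, whereas $M_s$ charges the true costs. They have the same slope $\hat p_s$, and $N_s(x+h)=u_s$ by (5). Because $\beta(\hat c-c)=(1-\beta)c$, their constant difference $g_s=N_s-M_s$ satisfies

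$$g_s=\mathbb E_s\big[(1-\beta)\big(g_{s'}+c(\hat p_{s'}-q_{s'}^-)\big)\big].\tag{8}$$

**Lemma 3.** *We have $q_s^-\le q_s\le\hat p_s\le1$, $\;g_s\ge0$, $\;v(M_s)\ge0$, and $v(L_s)\ge0$.*

*Proof.* For active $s$, (I2) and convexity give

$$hq_s\le\mathbb E_s\big[f_{s'}(x+h-c)-f_{s'}(x-c)\big]\le h\,\mathbb E_s\big[(1-\beta)q_{s'}+\beta p(R)\big].$$

Comparison yields $q_s\le\hat p_s$. With (I3) and (6)–(8), it also yields $\hat p_s\le1$, $g_s\ge0$, and $M_s(0)\le N_s(0)\le0$.

If $x+h\le0$, then $L_s(0)\le N_s(0)\le0$, since the two lines meet at $x+h$ and $q_s\le\hat p_s$. Otherwise $x\ge0$, and $L_s(0)\le L_s^-(0)\le0$. $\square$

The *residual* of $s$ at $I$ is

$$\varphi_s=g_s+h(\hat p_s-q_s^-).\tag{9}$$

### Complete Algorithm

**Algorithm 1: Adaptive envelope construction**

1. Compute $\pi_X$ and store the base lines.
2. Call PROCESS on the top cells from left to right.

**procedure** PROCESS($I$)

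1. Solve (4) and compute the residuals (9).
2. For each active $s$, append $L_s$ to its list if $I$ is a leaf, or if $I$ has level $k<k_1$ and
$$\varphi_s\le\delta\,2^{-k}\big(v(L_s^-)+\eta\big).\tag{10}$$
Otherwise, *reject* $s$.
3. If some state was rejected, call PROCESS on the left half of $I$ and then on the right half.

Appending $L_s$ replaces $F_s$ by $f_s$ and changes nothing on $(-\infty,x]$. After a cell with no rejection, $F=f$, which extends (I2) across that cell. Together with Lemma 3, this preserves the invariants.

Let $\bar F$ be the final envelope, continued with slope $1$ beyond $X$ at the states of $S^\circ$. Its members are convex, nondecreasing, and 1-Lipschitz, and they lie above all stored lines. Consequently

$$H\bar F\le\bar F\quad\text{on }[-X,\infty).\tag{11}$$

**Lemma 4.** *$\bar F_s\ge W_s-\eta$ on $[0,X]$.*

*Proof.* Fix a policy and $z\in[0,X]$. Let $z_t$ be $z$ minus the accumulated cost. Stop at the first time $\tau$ at which the run ends or $z_t\le-X$. This time is bounded, so (11) gives $\bar F_s(z)\ge\mathbb E\bar F_{s_\tau}(z_\tau)$.

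At terminal states, $\bar F=W$. Otherwise $z_\tau\in[-X-B,-X]$, where Lemma 2(a,c) gives $W\le L^0+B^2/X\le\bar F+\eta$. Finally, $zP^\pi(s)-V^\pi(s)\le\mathbb EW_{s_\tau}(z_\tau)$. $\square$

### From Lines to a Controller

State $s$ has a base mode, which follows $\pi_X$ forever, and one mode $(s,I)$ for each cell $I$ at which it was active. Mode $(s,I)$ plays $a_s$. To *invoke* a stored line means to draw a mode by the rules below. Invoking $L_s^0$ selects the base mode, and invoking a terminal line ends the run.

**Non-leaf modes.** After a transition to $s'$, invoke $R$ with probability $\beta$. Otherwise, enter $(s',I)$ if $s'$ was active, and invoke $L_{s'}^-$ if it was not. The line of this mode is $M_s$.

**Leaf modes.** After a transition to $s'$, invoke $R'$, where $R'=L_{s'}$ if $c<h$ and $R'=R$ otherwise. At leaves we redefine the line of the mode as $M_s(z)=\mathbb E_sR'(z-c)$. It satisfies $v(M_s)\ge0$, $M_s(x+h)=u_s$, and $M_s(x)\le(Hf)_s(x)\le L_s(x)$. Thus $p(M_s)\ge q_s$ at leaves as well.

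**Stored lines.** For a line $L_s$ appended at $I$, put

$$\alpha=\frac{p(M_s)-q_s}{p(M_s)-q_s^-}\in[0,1).$$

When $L_s$ is invoked, we invoke $L_s^-$ with probability $\alpha$, which we call a *drop*. Otherwise we enter $(s,I)$.

The line $\alpha L_s^-+(1-\alpha)M_s$ has slope exactly $q_s$. It lies below $L_s$ by a constant, the *fee* of $L_s$. Evaluating the difference at $x$ for non-leaves and at $x+h$ for leaves gives

$$\mathrm{fee}(L_s)=\begin{cases}(1-\alpha)\big(g_s+h(\hat p_s-q_s)\big)\le\varphi_s&\text{if }I\text{ is not a leaf},\\ \alpha h(q_s-q_s^-)&\text{if }I\text{ is a leaf}.\end{cases}\tag{12}$$

A base line has fee $V^{\pi_X}(s)-v(L_s^0)\in[0,\eta]$. All fees are nonnegative. They serve only in the analysis.

**Lemma 5 (Performance).** *Started by invoking a stored line $L$, the controller has success probability exactly $p(L)$. Its success-weighted cost is $v(L)$ plus the expected sum of the fees of all invoked lines.*

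*Proof.* Consider the finite Markov chain on stored lines and non-base modes, stopped at a base or terminal line. It never moves to an object of a later-processed cell. So any other closed class would belong to a single cell.

A non-leaf cell contains no closed class, because $\beta>0$. In a closed class of a leaf there are no drops, so all fees vanish. The coefficient $v$ would then have zero drift at lines and drift $-\mathbb E_s[cq_{s'}]<0$ at modes, which is impossible in a finite closed class. Hence the chain stops in finite expected time.

Let $p_t$ and $v_t$ be the coefficients of the line of the current object. Let $c_t$ be the cost of step $t$, which is zero for an invocation, and let $\Phi_t$ be the sum of the fees of the first $t$ steps. By construction, both $p_t$ and

$$Z_t=v_t+\sum_{i\le t}c_ip_i-\Phi_t\tag{13}$$

are martingales with bounded increments. Optional stopping shows that $p_t$ is the conditional success probability. The expected sum of the $c_ip_i$ is therefore the success-weighted cost incurred up to stopping. Optional stopping for $Z_t$, together with the definition of the base fee, completes the proof. $\square$

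### Accuracy

We use the following inequality of Burkholder (1966), with the constant of Cox (1982). If $Z$ is a martingale and $Q(Z)=\big(\sum_t(Z_{t+1}-Z_t)^2\big)^{1/2}$, then for all $y>0$,

$$\mathbb P\big(Q(Z)\ge y\big)\le\frac{\sqrt e}{y}\,\sup_t\mathbb E|Z_t|.\tag{14}$$

**Lemma 6 (Total fee).** *The success-weighted cost $V$ obtained by invoking $L$ satisfies $V\le v(L)+\frac\varepsilon8V+5\eta$.*

*Proof.* For a line appended at $[x,x+h]$, abbreviate $v=v(L_s)$ and $v^-=v(L_s^-)$. The two lines meet at $x$, so

$$v-v^-=x(q_s-q_s^-).\tag{15}$$

*Non-leaf cells.* By (3), (9), (10), and (15),

$$|v-v^-|\le2^{k+1}\varphi_s\le2\delta(v^-+\eta).$$

Thus $v^-+\eta\le2(v+\eta)$, and the fee is at most $2\delta2^{-k}(v+\eta)$.

A run makes at most one invocation of a line appended at a given non-leaf cell. By Lemma 5, the coefficient $v$ of that line is at most the success-weighted cost still to come. Its expectation, counted as zero if there is no invocation, is therefore at most $V$. The sum of $2^{-k}$ over all non-leaf cells is at most $2Jk_1$. These cells contribute at most $4\delta Jk_1(V+\eta)=\frac\varepsilon{16}(V+\eta)$.

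*Central cells and base lines.* A run has at most one drop per cell. In a central cell, the fee is at most $\eta$ times the drop probability. The two central cells and the base line contribute at most $3\eta$ in total.

*Other leaves.* Put $\theta=2^{-k_1}$, so that there are $n_1=2J/\theta$ such cells. By (3), (12), and (15), each fee is at most $\theta\alpha|v-v^-|$. Their expected total is therefore at most $\theta\,\mathbb E\Sigma$, where $\Sigma$ sums $|v-v^-|$ over the drops in these cells.

At such a drop, the martingale (13) changes by $v^--v-\mathrm{fee}$, whose absolute value is at least $|v-v^-|/2$. There are at most $n_1$ such drops. By Cauchy–Schwarz and (15),

$$\Sigma\le2\sqrt{n_1}\,Q(Z)\qquad\text{and}\qquad\Sigma\le n_1X.$$

Both $Z_t+\Phi_t$ and $\Phi_t$ are nonnegative with expectation at most $V$, so $\mathbb E|Z_t|\le2V$. Inequality (14) gives $\mathbb P(\Sigma\ge y)\le8\sqrt{n_1}V/y$. Integrating from $\eta$ to $n_1X$,

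$$\theta\,\mathbb E\Sigma\le\eta+8\sqrt{2J\theta}\,\ln(2^Jn_1)\,V.$$

Here $\sqrt{J\theta}\le\varepsilon/(J\sqrt{C_1})$ and $\ln(2^Jn_1)=O(J+\log C_1)$. For large $C_1$, the right side is at most $\eta+\frac\varepsilon{16}V$.

Adding the three contributions and applying Lemma 5 proves the claim. $\square$

Now fix $s_0$ and $P_{th}\in[\gamma,P^*(s_0)-\gamma]$. Among convex combinations of two stored lines of $s_0$ with $p\ge P_{th}$, choose one that minimizes $v/p$. Lemmas 1 and 4 give $v/p\le\lambda^*+\eta/\gamma$. Start by invoking the two lines with the corresponding weights.

By Lemma 5, the success probability is exactly $p\ge P_{th}$. By Lemma 6 and $\lambda^*\ge c_{\min}$,

$$E_c\le\frac{\lambda^*+6\eta/\gamma}{1-\varepsilon/8}\le\frac{1+3\varepsilon/8}{1-\varepsilon/8}\,\lambda^*\le(1+\varepsilon)\lambda^*.$$

This is the performance claim of Theorem 1.

### Number of Modes

We first show that refinement requested by one state creates no modes at a state that did not request it.

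**Lemma 7 (Inheritance).** *A state that is not rejected at $I$ is inactive at every proper subcell of $I$.*

*Proof.* Let $y$ be the right endpoint of $I$, and let $f$ be the family computed at $I$. We show by induction that $F_s(y)\le f_s(y)$ for all $s$ while the subcells are processed. This holds initially.

On reaching a subcell $[x',y']$, let $\hat f_s$ equal the current $F_s$ up to $x'$ and be affine afterwards, with $\hat f_s(y)=f_s(y)$. By the induction hypothesis and (I1), $\hat f_s$ is convex and at least $F_s$. It agrees with $f_s$ to the left of $I$ and at $y$, so $\hat f\le f$ on $(-\infty,y]$.

The inequality $H\hat f\le\hat f$ holds at $x'$ by (I2). It holds at $y$ because $H\hat f(y)\le Hf(y)\le f(y)$. By convexity it holds at $y'$. Thus $\hat f(y')$ is a supersolution of the subcell's step equation, and the family computed at the subcell lies below $\hat f$. This completes the induction.

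If $s$ was not rejected at $I$, then $F_s(y)=f_s(y)$. Hence $\hat f_s=F_s$ at every subcell, and $s$ is inactive there. $\square$

The main estimate bounds a residual by the bending of the *final* envelope at the *same* state. Let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean $1$, with $\Gamma_0=0$.

**Lemma 8 (Residual bound).** *If $s$ is active at $[x,x+h]$, then*

$$\varphi_s\le\mathbb E\big[(\bar F_s-L_s^-)(x+h\Gamma_3)\big].$$

*Proof.* Put $Y_j(s)=\mathbb E\bar F_s(x+h\Gamma_j)$. By Jensen's inequality, $Y_j(s)\ge L_s^-(x+jh)$.

Let $j\ge1$. Integration by parts in one exponential variable gives

$$h\,\mathbb E\bar F_s'(x+h\Gamma_j)=Y_j(s)-Y_{j-1}(s).$$

The function $c\mapsto\mathbb E\bar F_{s'}(x+h\Gamma_j-c)$ is convex. For $c\le h$ we bound it below by its tangent at $0$, and for $c>h$ we use Jensen's inequality. With (11), this gives for active $s$

$$Y_j(s)\ge\mathbb E_s\big[(1-\beta)Y_j(s')+\beta\xi_j\big],\qquad \xi_j=\begin{cases}Y_{j-1}(s')&\text{if }c\le h,\\ R(x+jh-c)&\text{if }c>h.\end{cases}\tag{16}$$

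In both cases $\xi_2\ge R(x+2h-\hat c)$. Comparison with (6) yields

$$N_s(x+2h)\le Y_2(s)\quad\text{for all }s.\tag{17}$$

Now put $\chi_s=N_s(x+3h)+g_s$. By (6) and (8), for active $s$,

$$\chi_s=\mathbb E_s\big[(1-\beta)\chi_{s'}+\beta R(x+3h-\hat c)+(1-\beta)c(\hat p_{s'}-q_{s'}^-)\big].$$

If $c>h$, the last two terms sum to $\beta\xi_3$. If $c\le h$, then $c=\beta h$ and $R=L_{s'}^-$, so their sum is at most

$$\beta\big[L_{s'}^-(x+h)+h\hat p_{s'}\big]\le\beta N_{s'}(x+2h)\le\beta\xi_3,$$

where the last step is (17). Comparison with (16) gives $\chi_s\le Y_3(s)$. Finally,

$$\chi_s=u_s+2h\hat p_s+g_s\ge L_s^-(x+3h)+\varphi_s.$$

Since $\mathbb E\Gamma_3=3$, the claim follows. $\square$

**Lemma 9 (Few rejections).** *Each state is rejected at $O(J/\delta)$ cells of each level.*

*Proof.* Fix $s$ and a level $k$. Let $p(z)$ and $v(z)$ be the coefficients of the left tangent of $\bar F_s$ at $z$. By (I3) and $\bar F_s\ge L_s^0$, we have $0\le v(z)\le X+B\le2X$. At a breakpoint $z$, the jumps satisfy $\Delta v=z\,\Delta p$. Hence $\rho(z)=\ln(v(z)+\eta)$ is monotone on each side of $0$, and its range has length at most $\ln(3\cdot2^J)\le J$.

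Define

$$C_0=\mathbb E\big[\Gamma_3(\Gamma_3+1)e^{(\Gamma_3+1)/2}\big]<\infty,\qquad\delta'=\frac\delta{3C_0},\qquad n=2^{k-1}.$$

Call a level-$k$ cell $[x,x+h]$ *steep* if $|\rho(x+ih)-\rho(x)|>\delta'i$ for some integer $1\le i\le n$. By (3), every point of $[x,x+nh]$ has the sign of $x$ and absolute value at least $|x|/2$.

*There are at most $4J/\delta'$ steep cells.* Take the leftmost steep cell and its witness $i$. Discard all level-$k$ cells whose left endpoint lies in $[x,x+ih)$. These cells have length at least $h/2$, so there are at most $2i$ of them. Repeat with the remaining steep cells. The witness intervals have disjoint interiors, so $\sum\delta'i\le J$ on each side of $0$. This gives the bound.

*Only steep cells cause rejection.* Suppose $s$ is active at a cell that is not steep. By Lemma 7, $L_s^-$ was not appended at a cell containing this one. It is therefore the base line or was appended at a cell to the left, and so it is the left tangent of $\bar F_s$ at $x$.

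For $0\le t\le n$, monotonicity gives $|\rho(x+th)-\rho(x)|\le\delta'(t+1)$. Consequently

$$\begin{aligned}(\bar F_s-L_s^-)(x+th)&\le th\,\big(p(x+th)-p(x)\big)\\&\le\frac{2th}{|x|}\,\big|v(x+th)-v(x)\big|\\&\le2^{1-k}\big(v(x)+\eta\big)\,\delta'\,t(t+1)e^{(t+1)/2}.\end{aligned}$$

For $t>n$, the left side is at most $th\le2^{J-k}\eta t$. Moreover $\mathbb E[\Gamma_3\mathbf 1_{\Gamma_3>n}]\le C_0e^{-n/2}$. Lemma 8 therefore gives

$$\varphi_s\le2^{-k}\big(v(x)+\eta\big)\,C_0\big(2\delta'+2^Je^{-n/2}\big).$$

We have $n\ge C_1J/2$ and $\ln(1/\delta')=O(J+\log C_1)$. So $2^Je^{-n/2}\le\delta'$ for large $C_1$, and test (10) is passed. $\square$

By Lemma 7, a state is active only at top cells and at halves of cells where it was rejected. There are $O(J^2)$ top cells. Numbering the modes separately at each state, we obtain

$$K=O(J^2+k_1J/\delta)=O(J^2k_1^2/\varepsilon)=O\big(\varepsilon^{-1}\ell^2\log^2(\ell/\varepsilon)\big).$$

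**Complexity.** Every split is caused by a rejection, so Algorithm 1 processes $O(|S|K)$ cells. Computing $\pi_X$ requires solving one SSP. Each equation (4) is the optimality equation of a discounted MDP on $S^\circ$, and is solved exactly by linear programming. Equations (6)–(8) are linear systems.

Once the maximizing actions are fixed, the coefficients of the new lines are affine functions of the earlier coefficients, with rational multipliers of polynomial length. The common denominator of all stored coefficients thus gains only polynomially many bits per cell. Their magnitudes are at most $\max(1,2X)$. The initial distribution is found by examining pairs of stored lines. This completes the proof of Theorem 1. $\square$

## 5 Lower Bound

We now show that the dependence on $1/\varepsilon$ cannot be made sublinear and that the dependence on $\kappa$ cannot be removed. The guiding idea is that a timer with few states is imprecise (Aldous and Shepp 1987), although our proof does not use that result. We force the controller to run timers at many scales through a single state.

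**Theorem 2.** *Let $0<\varepsilon\le10^{-4}$, and let $n\ge\log_2(1/\varepsilon)$ be an integer. There is an MDP with integer costs, $n+4$ states, $\kappa=2^{\Theta(n)}$, and $P^*(s_0)\ge3/4$ with the following property. For $P_{th}=1/2$, every controller with $E_c\le(1+\varepsilon)\lambda^*$ has at least $n/(40000\,\varepsilon)$ modes.*

With $\gamma=1/4$, these instances have $\ell=\Theta(n)$, so the bound is $\Omega(\ell/\varepsilon)$.

### Domain

Let $b_0=\lceil2n/\varepsilon\rceil$. For $1\le j\le n$, put $b_j=64^jb_0$ and $w_j=16^{-j}$.

The initial state has one action. With probability $1/(nw_jb_j)$, it leads through an intermediate state to a common *hub*, at total cost $b_j$. With the remaining probability, it reaches the goal at cost $1$. Every policy therefore succeeds with probability at least $1-\varepsilon/2$.

The hub has two actions for each $j$:

- $\mathit{exit}_j$ reaches the goal with probability $w_j/4$, at cost $10b_j$.
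- $\mathit{loop}_j$ returns to the hub with probability $1-1/b_j$, at cost $1$. It reaches the goal with probability $w_j/b_j$, at cost $b_j$.

All remaining probability leads to a dead-end at cost $1$. The number $11b_n$ is a cost scale.

### Results

*Proof of Theorem 2.* Fix a controller with $K$ modes. We may assume $K\le8b_0$, since otherwise the bound holds.

Let $U(r)$ be the minimum, over starting modes at the hub, of $\mathbb E[(r+C)\mathbf 1_{\rm succ}]$. This function is nondecreasing and concave, with at most $K$ affine pieces. Let $U^*(r)$ be the infimum over all policies, and put $e=U-U^*\ge0$. Define

$$Q_j(r)=\tfrac14w_j(r+10b_j),\qquad\Lambda_j(r)=w_j(r+b_j).$$

Conditioning on the first action gives

$$U(r)\ge\min_j\min\Big\{Q_j(r),\ \big(1-\tfrac1{b_j}\big)U(r+1)+\tfrac1{b_j}\Lambda_j(r)\Big\}.\tag{18}$$

Fix $j$ and omit it from $b,w,Q,\Lambda$. Let $K_j\le b/8$ be the number of pieces of $U$ on $[b,3b/2]$. We claim that

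$$e(b)\ge\frac{wb}{640K_j}.\tag{19}$$

On this interval, $Q<3wb$, whereas $Q_i,\Lambda_i\ge4wb$ for every $i\ne j$. Suppose $U(r)<Q(r)$. Since $U$ is nondecreasing, every term of (18) except that of $\mathit{loop}_j$ then exceeds $U(r)$. Hence

$$\sigma(r):=U(r)-\big(1-\tfrac1b\big)U(r+1)-\tfrac1b\Lambda(r)\ge0.$$

Because $\mathit{loop}_j$ is also available to $U^*$,

$$e(r)\ge\sigma(r)+\big(1-\tfrac1b\big)e(r+1).\tag{20}$$

*Case 1: $U(t)\ge Q(t)$ for some integer $t\in[b,3b/2)$.* Take the first such $t$. From accumulated cost $t$, play $\mathit{loop}_j$ up to $b/16$ times and then $\mathit{exit}_j$. For $r\le25b/16$, postponing the exit by one step saves

$$Q(r)-\big(1-\tfrac1b\big)Q(r+1)-\tfrac1b\Lambda(r)\ge w\Big(\frac54-\frac{3r}{4b}\Big)\ge\frac w{16}.$$

Iterate (20) from $b$ to $t$ and use $(1-1/b)^{9b/16}\ge7/16$. This gives

$$e(b)\ge\frac7{16}\cdot\frac b{16}\cdot\frac w{16}\ge\frac{wb}{640}.$$

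*Case 2: $U(r)<Q(r)$ for all integers $r\in[b,3b/2)$.* Discard the unit intervals $[r,r+1]$ that have a breakpoint of $U$ in their interior. At least $b/4$ intervals remain. They form at most $K_j$ blocks on which $U$ is affine, with lengths $m_i$.

On a block of slope $p$,

$$\sigma(r)=\frac{U(r)-\Lambda(r)}b-\Big(1-\frac1b\Big)p.$$

Since $\sigma\ge0$ and $U-\Lambda<Q-\Lambda\le\frac34wb$, we have $p\le\frac45w$. Thus $\sigma$ decreases by at least $w/(5b)$ per step within the block, while staying nonnegative. Its sum over the block is at least $w\,m_i(m_i-1)/(10b)$.

Cauchy–Schwarz and $\sum m_i\ge b/4\ge2K_j$ give $\sum m_i(m_i-1)\ge b^2/(32K_j)$. Iterating (20), with $(1-1/b)^{b/2}\ge1/2$, proves (19).

The $n$ intervals $[b_j,3b_j/2]$ are disjoint, so $\sum_jK_j\le K+n$. Let $V$ be the controller's success-weighted cost from $s_0$, and let $V_{\min}$ be the infimum over all policies. By (19),

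$$V-V_{\min}\ge\sum_j\frac{e(b_j)}{nw_jb_j}\ge\frac1{640n}\sum_j\frac1{K_j}\ge\frac n{640(K+n)}.$$

Playing $\mathit{exit}_j$ on arriving at cost $b_j$ shows that $V_{\min}\le4$. If the controller is $(1+\varepsilon)$-optimal, then

$$V\le E_c\le(1+\varepsilon)\lambda^*\le\frac{1+\varepsilon}{1-\varepsilon/2}V_{\min}\le V_{\min}+12\varepsilon.$$

Therefore $K+n\ge n/(7680\,\varepsilon)$, which gives the stated bound for $\varepsilon\le10^{-4}$. $\square$

## 6 Conclusion and Future Work

Two deterministic cost-dependent policies suffice for SCC-SSP even without integer costs or a budget, but they may need memory linear in the cost scale. Randomized memory updates reduce this dependence to a polylogarithm, at the price of a factor $1+\varepsilon$ in conditional cost and with no violation of the safety constraint. The worst-case number of modes lies between $\Omega(\ell/\varepsilon)$ and $O(\varepsilon^{-1}\ell^2\log^2(\ell/\varepsilon))$, and the upper bound is attained in polynomial time.

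The remaining factor $\ell\log^2(\ell/\varepsilon)$ between the bounds is open. We have not optimized the constants or evaluated the algorithm experimentally. Our argument also relies on the convexity of $W$, so it does not cover the variant in which runs that exceed a hard deadline count as failures.
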